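\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Gating Mechanisms: a sharp criterion for full rank at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank collapse is the tendency of the token embeddings of a deep sequence model to concentrate near a subspace of low dimension. Strong skip connections slow it down, but the guarantee they provide decays exponentially with depth. Experiments on Mamba suggest that gating also opposes it. We prove that a gate can prevent rank collapse at every depth, and we determine which gates do. The width $d$ is finite, the gate and output weights are Gaussian, and the token mixer is arbitrary subject to a fourth-moment condition, so attention and state space blocks are both covered. For a gate nonlinearity $\sigma$, the deciding quantity is $\chi=\E\sigma'(g)^2/\E\sigma(g)^2$, where $g$ is standard Gaussian. If $\chi>1$, then at every large depth a set of linearly independent input tokens, of size up to a fixed fraction of $d$, has smallest squared singular value at least $\tau-\eps$ with high probability. The constant $\tau>0$ is explicit, optimal, and independent of the skip strength. If $\sigma$ is also analytic, any $(1-\eps)d$ pairwise non-parallel tokens acquire a smallest singular value bounded away from zero, even if the input has rank two. If $\chi\le1$, no skip strength gives such a guarantee. SiLU and GELU gates pass the test at every weight scale, while the standard sigmoid gate fails it.
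\end{abstract}

\section{Introduction}

Deep sequence models can lose the ability to tell their tokens apart. As layers are stacked, the matrix of token embeddings approaches a matrix of rank one, a phenomenon known as rank collapse \citep{dong}. It restricts what the model can represent, and at initialization it makes gradients vanish \citep{noci}. A basic design question is which architectural component rules it out.

\citet{lambda} studied this question in a framework that covers both transformers and State Space Models (SSMs). They multiply the skip connection by a strength $\lambda$ and bound a measure $\mu$ of token diversity after $K$ layers by $\mu(Y^{(K)})^2\ge a^K\mu(Y^{(0)})^2$. This holds whatever mechanism mixes the tokens. However, it needs $a<1$, so for fixed $\lambda$ it vanishes with depth. It also says little about rank, since $\mu$ is maximal for two equal antipodal clusters, which have rank one. In experiments on Mamba-2, the same authors found that removing the \emph{gating mechanism} leads to collapse. They left the theory of gating open, together with guarantees for effective rank.

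In this work we show that, at random initialization, gating supplies the missing guarantee. A gate multiplies the mixed signal by a nonlinear function of the token that receives it. Whatever distinguishes a token from the others is thus written back into the signal after mixing. If the nonlinearity amplifies small differences, mixing cannot undo this. Our contributions are the following.

\begin{itemize}
\item We prove a lower bound on the smallest singular value that does not decay with depth. It holds for an arbitrary token mixer, at a width linear in the number of tokens considered and independent of the depth and the context length (Theorem~\ref{thm:main}).
\item For analytic gates, including the SiLU gate of Mamba, we show that the numerical rank becomes essentially full: $(1-\eps)d$ tokens become uniformly independent in dimension $d$ (Theorem~\ref{thm:full}).
\item We show that the condition on the gate is necessary and that the constant in the lower bound is optimal. With no gate, or with a sigmoid gate, uniform attention collapses exponentially however strong the skip connection is (Theorem~\ref{thm:upper}).
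\item We extend the guarantee to pre-norm models and unnormalized branches. The width then needs a factor $\log K$, which cannot be removed (Theorem~\ref{thm:free} and Proposition~\ref{prop:log}).
\end{itemize}

\section{Related Works}

\paragraph{Rank Collapse.} \citet{dong} proved doubly exponential collapse for pure attention. \citet{wu} showed that LayerNorm allows equilibria of higher rank for suitable value matrices. \citet{nguyen} and \citet{cheng} prove attraction to the first token in models of Mamba. \citet{gao} construct locally attracting equilibria of rank two by mixing attention with recurrent memory. The closest result for random transformers is due to \citet{scardala}, building on \citet{agazzi}. In a continuous-depth limit, they show that the sign of a Lyapunov exponent separates local clustering from almost sure non-convergence of distinct tokens. That result concerns pairs of tokens and gives no lower bound on the rank.

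\paragraph{Gating Mechanisms.} Output gates appear in Mamba \citep{mamba,mamba2} and in gated attention \citep{qiu}. Their link with rank collapse was observed by \citet{lambda}. \citet{wang} study the effect of a SwiGLU block on token similarity at initialization. We are not aware of an earlier rank guarantee for gated sequence models that is uniform in depth.

\paragraph{Signal Propagation.} The quantity $\chi$ and the correlation map used below are classical. They separate the ordered and chaotic phases of infinitely wide MLPs \citep{poole,daniely}. For those networks, \citet{agarwal} showed that the same map controls the smallest eigenvalue of the Gram matrix. Our Lemma~\ref{lem:gate} is a finite-width version of their estimate that tolerates an arbitrary mixer. At finite width, bounds uniform in depth are known for linear networks with batch normalization. \citet{daneshmand} obtain a depth-averaged rank of order $\sqrt d$ with random weights, and \citet{meterez} obtain orthogonalization with orthogonal weights. Batch normalization acts across inputs, whereas our normalizations act on each token separately.

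\section{Problem Setup}

\subsection{Gated Sequence Model Architecture}

We follow the notation of \citet{lambda}, and add the gate and the output projection. The output of layer $k$ is $Y^{(k)}\in\R^{N\times d}$. Its rows, the tokens, are unit vectors. The input $Y^{(0)}$ is deterministic. Layer $k$ receives $X^{(k)}=Y^{(k-1)}$ and applies the following components.

\paragraph{Main mechanism.} This produces a matrix $O^{(k)}\in\R^{N\times m}$. The standard example is $O^{(k)}=M^{(k)}X^{(k)}W_V^{(k)}$, where $M^{(k)}$ is an attention matrix or the lower triangular matrix of an SSM. We do not require this form. The matrix $O^{(k)}$ may depend in any way on the earlier layers and on weights of its own.

\paragraph{Gating mechanism.} Let $\sigma:\R\to\R$ be Lipschitz and not of the form $x\mapsto ax$. The gated output is
\[
F^{(k)}=\Gamma^{(k)}\big(O^{(k)}\odot\sigma(X^{(k)}W_G^{(k)})\big),
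\]
where $\odot$ is the entrywise product and $\Gamma^{(k)}$ is diagonal. The choice $\sigma\equiv1$ removes the gate. The branch is \emph{normalized} if $\Gamma^{(k)}$ divides each row by its length, as the normalization after the gate does in Mamba-2. In that case a zero row is replaced by a fixed unit vector.

\paragraph{Skip connection and LayerNorm.} For deterministic strengths $\lambda^{(k)}\ne0$,
\begin{equation}\label{eq:model}
\tilde Y^{(k)}=\lambda^{(k)}X^{(k)}+F^{(k)}W_O^{(k)},\qquad Y^{(k)}=D^{(k)}\tilde Y^{(k)},
\end{equation}
where $D^{(k)}$ divides each row by its length. The \emph{gain} of token $i$ is $\theta_i^{(k)}=\|F^{(k)}_i\|^2/(\lambda^{(k)})^2$, where a subscript selects a row. We also write $T_K=\sum_{k\le K}(\lambda^{(k)})^{-2}$.

\paragraph{Initialization.} The entries of $W_G^{(k)}\in\R^{d\times m}$ are i.i.d.\ $\mathcal N(0,1)$, and those of $W_O^{(k)}\in\R^{m\times d}$ are i.i.d.\ $\mathcal N(0,1/d)$. Other variances can be absorbed in $\sigma$ and $\lambda^{(k)}$. Each layer generates $O^{(k)},W_G^{(k)},\Gamma^{(k)},W_O^{(k)}$ in this order, and each of the two weight matrices is independent of everything generated before it.

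\medskip
We fix a constant $L\ge1$ and make one assumption throughout. It says that the main mechanism does not put its output into a few channels.

\begin{assumption}\label{ass}
Call $o\in\R^m$ \emph{spread} if $o\ne0$ and $m\|o\|_4^4\le L\|o\|_2^4$. We assume that $m\ge d/L$ and that, conditionally on the first $k-1$ layers, each row of $O^{(k)}$ is spread with probability at least $1-Le^{-\sqrt m/L}$.
\end{assumption}

This holds with $L=120$ for $O=MXW_V$ whenever $W_V$ is a fresh Gaussian matrix independent of $M$ and no row of $MX$ vanishes (Appendix~\ref{app:prelim}). No bound on $M$ is needed.

\subsection{Problem Statement}

The usual measure of collapse is $\mu(Y)=\|Y-\frac1N\mathbf 1\mathbf 1^\top Y\|_F$. We use a stronger one. For a set $S$ of $n$ tokens, let $Y_S$ be the corresponding rows, and define
\[
G_k=Y_S^{(k)}Y_S^{(k)\top},\qquad t_k(S)=\min_{\|u\|=1}u^\top G_ku\in[0,1].
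\]
Thus $t_k(S)=0$ for linearly dependent tokens and $t_k(S)=1$ for orthonormal ones. Let $\bar t_k(n)$ be the average of $t_k(S)$ over sets of size $n$, and let $s_1\ge s_2\ge\dots$ be the singular values of $Y^{(k)}$. Then
\begin{equation}\label{eq:metrics}
\mu(Y^{(k)})^2\ge(N-1)\,\bar t_k(2),\qquad \frac1N\sum_{j>r}s_j^2\ge\Big(1-\frac rn\Big)\bar t_k(n)\quad(r<n).
\end{equation}
The first bound follows from $\mu(Y)^2=\frac1N\sum_{i\ne j}(1-\langle Y_i,Y_j\rangle)$ and $t(\{i,j\})=1-|\langle Y_i,Y_j\rangle|$. For the second, let $\Pi$ project onto the top $r$ right singular vectors, and average $\|Y_S(I-\Pi)\|_F^2\ge(n-r)t(S)$ over $S$.

Our goal is to decide when $t_K(S)$ has a positive lower bound that is independent of the depth, the width and the main mechanism.

\section{Gating: Necessary and Sufficient conditions against rank collapse}

The answer depends on the gate only through the following quantities.

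\begin{definition}
Let $g,g'$ be standard Gaussians with correlation $1-t$, where $0\le t\le2$. Set
\[
\psi(t)=\frac{\E(\sigma(g)-\sigma(g'))^2}{2\,\E\sigma(g)^2},\qquad \chi=\frac{\E\sigma'(g)^2}{\E\sigma(g)^2}.
\]
The \emph{separation level} $\tau$ is the largest solution of $\psi(\tau)=\tau$ in $[0,1]$.
\end{definition}

We have $\tau>0$ if and only if $\chi>1$ (Lemma~\ref{lem:psi}). Section~\ref{sec:suff} shows that this condition is sufficient, and Section~\ref{sec:nec} that it is necessary. In all statements, $C,c>0$ depend only on $\sigma$, $L$ and $\eps$.

\subsection{Gating: sufficient to prevent rank collapse}\label{sec:suff}

\begin{theorem}[Lower Bound at Every Depth]\label{thm:main}
Let $\chi>1$ and $0<\eps<\tau$. Suppose that the branch is normalized and $|\lambda^{(k)}|\ge1/L$ for all $k$. Let $S$ be a set of $n\le d/C$ tokens. For every $K$, with probability at least $1-e^{-c\sqrt d}$,
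\[
t_K(S)\ \ge\ \min\big\{\tau-\eps,\ (1-\eps)\,t_0(S)^{1+\eps}e^{cT_K}\big\}.
\]
\end{theorem}

\begin{proof}[Proof outline]
If $G_{k-1}\succeq tI$, each token has independent noise of variance $t$ in its gate pre-activations. This forces the smallest eigenvalue of $F_SF_S^\top$ to be at least about $\psi(t)$, whatever the main mechanism does. We carry the gain through the skip connection and LayerNorm with the potential $\E_u(u^\top G_ku)^{-P}$, where $u$ is uniform on the sphere and $P$ is proportional to $d$. Appendices~\ref{app:gate} and~\ref{app:main} give the complete proof.
\end{proof}

The bound \emph{grows} with depth until it reaches $\tau-\eps$. The skip strength sets the speed, but it affects neither the final level nor, once $|\lambda^{(k)}|\ge1/L$, the required width. By \eqref{eq:metrics}, for constant $\lambda$ and any input without two parallel tokens, $\E\mu(Y^{(K)})^2\ge(\tau-2\eps)(N-1)$ at all large depths. This needs only a constant width, whatever $N$ is.

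Theorem~\ref{thm:main} gives a numerical rank proportional to $d$. For analytic gates, the proportion can be taken arbitrarily close to one.

\begin{theorem}[Essentially Full Rank]\label{thm:full}
Let $\sigma$ be real analytic on $\R$ with $\chi>1$, and let $0<\eps<1$. Suppose that the branch is normalized, $1/L\le|\lambda^{(k)}|\le L$ for all $k$, and $d\ge C$. Let $S$ be a set of $n\le(1-\eps)d$ tokens, no two of which are parallel in the input. Then
\[
\limsup_{K\to\infty}\P\big(t_K(S)<c\big)\le e^{-c\sqrt d}.
\]
\end{theorem}

\begin{proof}[Proof outline]
We split $S$ into boundedly many blocks and apply Theorem~\ref{thm:main} to every pair of blocks. Iterated finite differences then isolate one block and show that no linear combination of all $n$ gates is likely to be small. The skip connection accumulates this effect over a bounded number of layers. Appendix~\ref{app:full} gives the complete proof.
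\end{proof}

The input may have rank two, so the gate creates rank as well as preserving it. If $N\ge d$ and no two input tokens are parallel, \eqref{eq:metrics} shows that at large depth, in expectation, a fixed fraction of $\|Y^{(K)}\|_F^2$ lies outside the best subspace of dimension $(1-2\eps)d$.

We next allow arbitrary $\Gamma^{(k)}$. This includes unnormalized branches. It also includes pre-norm models, whose token directions obey \eqref{eq:model} with $\lambda=1$ once row $i$ of $\Gamma^{(k)}$ is divided by the length of the $i$-th residual vector.

\begin{theorem}[Lower Bound for Arbitrary Gains]\label{thm:free}
Let $\chi>1$, $0<\eps<\tau$ and $\Theta\ge10$. Let $S$ be a set of $n$ tokens with $s_0:=\min\{t_0(S),\tau-\eps\}>0$. If $d\ge Cn\log(K\log\Theta/s_0)$, then for any $\Gamma^{(k)}$ and any $\lambda^{(k)}\neq0$,
\[
\P\Big(\min_{k\le K}t_k(S)<(1-\eps)s_0\ \text{ and }\max_{i\in S,\,k\le K}\theta_i^{(k)}\le\Theta\Big)\le Ke^{-c\sqrt d}.
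\]
\end{theorem}

\begin{proof}[Proof outline]
We undo the LayerNorm and average the potential over all possible orders of magnitude of the token lengths. Appendix~\ref{app:free} gives the complete proof.
\end{proof}

\subsection{Gating: necessary to prevent rank collapse}\label{sec:nec}

\subsubsection{No skip strength can replace the gate}

Consider the \emph{averaging mechanism} $O^{(k)}=\mathbf 1\pi^\top X^{(k)}W_V^{(k)}$, with fresh standard Gaussian $W_V^{(k)}$ and a fixed $\pi\in\R^N$ such that $\pi^\top Y^{(0)}\ne0$. For $\pi=\mathbf 1/N$ this is softmax attention with zero queries. For $\pi=e_1$ it is an SSM that stores the first token and never updates its state.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $\tau<1$ and $\eps>0$. Take the averaging mechanism with a normalized branch, $|\lambda^{(k)}|\ge1/L$ and $d\ge C$. For all $i\ne j$ and all $K$,
\[
\E\big[1-\langle Y_i^{(K)},Y_j^{(K)}\rangle\big]\le\max\{\tau+\eps,\ 2e^{-cT_K}\}.
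\]
If $\chi<1$ and $\E|\sigma(g)|^{-a}<\infty$ for some $a>0$, the right side can be replaced by $2e^{-cT_K}$. The same bounds therefore hold for $\E\mu(Y^{(K)})^2/(N-1)$, and for $\E t_K(S)$ when $|S|\ge2$.
\end{theorem}

\begin{proof}[Proof outline]
All tokens receive the same mixed signal, so only their gates separate them. A high moment of the distance between two tokens contracts until it reaches the separation level. Appendix~\ref{app:upper} gives the complete proof.
\end{proof}

For constant $\lambda$ and $L\ge120$, Theorems~\ref{thm:main} and~\ref{thm:upper} answer our question. A positive lower bound that is uniform in the depth, the large widths and the main mechanism exists if and only if $\chi>1$. Its best value as $d\to\infty$ is exactly $\tau$. (For $\tau=1$, optimality follows from $t_K\le1$.)

\subsubsection{Which gates satisfy the criterion: examples}

\begin{proposition}\label{prop:gates}
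If $\sigma(0)=0$, then $\chi\ge1$, with equality only if $\sigma$ is linear on each half-line.
\end{proposition}

\begin{proof}
We use the substitution familiar from Hardy's inequality. Write $\sigma(x)=xh(x)$, with $h$ bounded. Then $xh^2$ is Lipschitz and $\sigma'^2=(xh^2)'+x^2h'^2$ almost everywhere. Gaussian integration by parts gives $\E\sigma'(g)^2=\E\sigma(g)^2+\E[g^2h'(g)^2]$.
\end{proof}

\begin{remark}
Bias-free SiLU, GELU and $\tanh$ gates therefore satisfy Theorems~\ref{thm:main}--\ref{thm:free} at every weight variance. For $\tanh$ we have $\tau=1$. ReLU is critical, with $\chi=1$. The sigmoid $\sigma(x)=1/(1+e^{-\gamma x})$ has $|\sigma'|\le\gamma/4$ and $\E\sigma(g)^2>1/4$, so $\chi<1$ for $0<\gamma\le2$. Such sigmoid gates, like the absence of a gate, fall under the exponential case of Theorem~\ref{thm:upper}.
\end{remark}

\subsubsection{Tightness of the width in Theorem~\ref{thm:free}}

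\begin{proposition}\label{prop:log}
Let $0<\eps<1$ and $\lambda^{(k)}=1$, and suppose that the rows of $O^{(k)}\odot\sigma(X^{(k)}W_G^{(k)})$ are almost surely nonzero. If $C\le n=|S|\le d$ and $K\ge n^2e^{Cd/n}$, there is a choice of $\Gamma^{(k)}$, with gains at most $d$, for which $\P(t_K(S)\le\eps)\ge1/2$.
\end{proposition}

\begin{proof}[Proof outline]
Move one token at a time, and freeze it when it points slightly against the sum of its predecessors. Appendix~\ref{app:log} gives the complete proof.
\end{proof}

Hence a width of order $n\log(K/n^2)$ is necessary for arbitrary gains. Normalizing the branch is what makes the required width independent of depth.

\section{Conclusion}

At random initialization, the gate decides whether a sequence model is protected from rank collapse for every token mixer. A gate with $\chi>1$ guarantees the separation level $\tau$ at every large depth, and an analytic one gives essentially full rank. A gate with $\chi\le1$ gives no uniform guarantee, and changing the skip strength does not repair this.

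\textbf{Limitations and Future Work.} The results need independent Gaussian gate and output weights. They give a mechanism for the observation of \citet{lambda}, but do not cover the pretrained model in which it was made. We ran no experiments, and the constants $C,c$ are not intended for numerical use. The analysis also omits ungated sublayers placed between the gated ones. Finally, $\chi>1$ is the chaotic phase of signal propagation, where gradients can grow with depth. It remains open how to balance full rank against gradient growth, and how much of the rank survives training.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

We rescale $\sigma$ so that $\E\sigma(g)^2=1$, absorbing the factor in $\Gamma$. For a scalar random variable, $\|\cdot\|_r$ is its $L^r$ norm. Constants may change from line to line. We use three standard facts \citep{vershynin}.
\begin{itemize}
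\item \emph{Bernstein.} If the $\xi_\ell$ are i.i.d., centered and subexponential, and $\|a\|_2\le b$, then $\P(|\sum a_\ell\xi_\ell|>x)\le2\exp(-c\min\{x^2/b^2,x/b\})$, where $c$ depends on their law.
\item \emph{Hanson--Wright.} If $\xi\in\R^m$ has independent centered coordinates of subgaussian norm at most $b$, and $\Pi$ is an orthogonal projector, then $\P(|\xi^\top\Pi\xi-\E\xi^\top\Pi\xi|>xb^2m)\le2e^{-cm\min\{x,x^2\}}$.
\item \emph{Berry--Esseen.} A sum $\sum\pm a_i$ with independent uniform signs lies in a given interval of length $x$ with probability at most $C(x+\|a\|_\infty)/\|a\|_2$.
\end{itemize}

We first check Assumption~\ref{ass} for $O=MXW_V$. Each row is a nonzero multiple of a standard Gaussian $\xi\in\R^m$. Its $\ell_4$ norm is $1$-Lipschitz with mean at most $(3m)^{1/4}$, so Gaussian concentration gives $\sum\xi_\ell^4\le29m$ except with probability $e^{-\sqrt m/2}$. Also $\sum\xi_\ell^2\ge m/2$ except with probability $e^{-m/16}$. Hence $L=120$ suffices.

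\begin{lemma}\label{lem:psi}
The function $\psi$ is nondecreasing and concave on $[0,1]$, and $\psi(t)\le\chi t$ on $[0,2]$. We have $\tau>0$ if and only if $\chi>1$, and $\psi(t)>t$ on $(0,\tau)$. If $\tau<1$, then $\psi(t)<t$ on $(\tau,2]$.
\end{lemma}

\begin{proof}
Let $a_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then $\sum a_j^2=1$, $\psi(t)=\sum a_j^2(1-(1-t)^j)$ and $\chi=\sum ja_j^2=\psi'(0)$. This gives the first sentence. Either $\psi$ is strictly concave on $[0,1]$, or $\sigma$ is affine with $a_0\ne0$ and $\psi(t)=\chi t$ with $\chi<1$. Since $\psi(0)=0$ and $\psi(1)=1-a_0^2\le1$, the claims on $[0,1]$ follow. If $\tau<1$, then $a_0\ne0$. For $t\in[1,2]$ and $j\ge1$ we have $(1-t)^j\ge1-t$, so $\psi(t)\le(1-a_0^2)t<t$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $V=\|a+\sqrt{b/d}\,g\|^2$, where $a\in\R^d$, $b\ge0$ and $g\sim\mathcal N(0,I_d)$. If $0<\eta<1$, $r\ge1$ and $2r+2\le\eta d$, then
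\[
\|V\|_r\le\|a\|^2+(1+\eta)b,\qquad \|V^{-1}\|_r\le\big(\|a\|^2+(1-\eta)b\big)^{-1}.
\]
\end{lemma}

\begin{proof}
For $s=\pm r$, the Laplacian of $\|x\|^{2s}$ is $2s(2s+d-2)\|x\|^{2s-2}$. This holds in the sense of distributions because $2r+2<d$. The heat equation gives $\partial_b\E V^s=s(1+\frac{2s-2}{d})\E V^{s-1}$ for $b>0$. By Jensen's inequality, $\E V^{r-1}\le(\E V^r)^{1-1/r}$ and $\E V^{-r-1}\ge(\E V^{-r})^{1+1/r}$. Hence $\partial_b(\E V^r)^{1/r}\le1+\eta$ and $\partial_b(\E V^{-r})^{-1/r}\ge1-\eta$. Integrate from $b=0$.
\end{proof}

It is often convenient to undo the LayerNorm. For a fixed $S$, define diagonal matrices by $R_0=I$ and $(R_k)_{ii}=(R_{k-1})_{ii}\|\tilde Y_i^{(k)}\|/|\lambda^{(k)}|$, and put $Z_k=R_kY_S^{(k)}$. Then
\begin{equation}\label{eq:Z}
Z_k=\operatorname{sign}(\lambda^{(k)})Z_{k-1}+R_{k-1}F_S^{(k)}W_O^{(k)}/|\lambda^{(k)}|.
\end{equation}
We write $\E_O$ for expectation over the current $W_O^{(k)}$, given everything generated before it.

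\subsection{The Gate Amplifies the Smallest Eigenvalue}\label{app:gate}

Let $X\in\R^{n\times d}$ have unit rows. Let $O\in\R^{n\times m}$ have spread rows, rescaled to squared length $m$. Treat both as fixed, and set
\begin{equation}\label{eq:H}
H=m^{-1/2}\,O\odot\sigma(XW_G).
\end{equation}

\begin{lemma}\label{lem:gate}
For $0<\eta<1$ there are $C,c>0$, depending on $\sigma,L,\eta$, such that:

(i) For each $i$, $\P(|\|H_i\|^2-1|>\eta)\le2e^{-c\sqrt m}$.

(ii) If $m\ge Cn$ and $XX^\top\succeq tI$ with $t>0$, then with probability at least $1-e^{-c\sqrt m}$ no row of $H$ vanishes and $HH^\top\succeq(\psi(t)-\eta t)\diag(HH^\top)$.
\end{lemma}

\begin{proof}
Part (i) is Bernstein's inequality, since the weights $O_{i\ell}^2/m$ sum to one and have Euclidean norm at most $\sqrt{L/m}$.

For (ii), represent $XW_G$ as $U+\sqrt t\,U'$. Here $U$ has i.i.d.\ columns with law $\mathcal N(0,XX^\top-tI)$, and $U'$ is an independent standard Gaussian matrix. Let $v(z)=\operatorname{Var}\sigma(z+\sqrt t\,g)$. Then $0\le v\le Ct$ and $\E v(U_{i\ell})=\psi(t)$.

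Fix a large constant $T$, and call $(i,\ell)$ light if $O_{i\ell}^2\le T$. In each row, the other entries contribute at most $Lm/T$ to $\sum_\ell O_{i\ell}^2$. By Hoeffding's inequality, except with probability $ne^{-cm}$,
\begin{equation}\label{eq:var}
\sum_{\ell:\,(i,\ell)\text{ light}}O_{i\ell}^2v(U_{i\ell})\ge m\big((1-L/T)\psi(t)-t/T\big)\quad\text{for all }i.
\end{equation}

Condition on $U$ and on the entries of $U'$ that are not light. Write $\sqrt m\,H=A+E$, where $A$ is the conditional mean. The entries of $E$ are independent and centered, with subgaussian norm at most $C\sqrt{Tt}$. Their variances in row $i$ sum to the left side of \eqref{eq:var}. Let $\Pi$ be the orthogonal projector onto $\ker A$. Then
\[
mHH^\top\succeq(A+E)\Pi(A+E)^\top=E\Pi E^\top .
\]
The mean of $E\Pi E^\top$ is diagonal. Since $\operatorname{tr}(I-\Pi)\le n$, its $i$-th entry satisfies
\[
\sum_\ell\Pi_{\ell\ell}\operatorname{Var}E_{i\ell}\ge\sum_\ell\operatorname{Var}E_{i\ell}-CnTt .
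\]
For a unit vector $u$, the coordinates of $E^\top u$ are independent and centered, with subgaussian norm at most $C\sqrt{Tt}$. Apply Hanson--Wright on a $\frac14$-net of the sphere with at most $9^n$ points. It follows that $E\Pi E^\top$ is within $mt/T$ of its mean in operator norm, except with probability $2\cdot9^ne^{-cm}$. The constant $c$ does not depend on $t$.

If $m/n$ is large enough, these estimates and $\psi(t)\le\chi t$ give $HH^\top\succeq(\psi(t)-(L\chi+3)t/T)I$. Combine this with (i) at accuracy $1/T$, and choose $T$ large in terms of $\eta$.
\end{proof}

The matrix inequality in (ii) is preserved when the rows of $H$ are rescaled, even by factors that depend on $W_G$. This gives the form that we use.

\begin{corollary}\label{cor:gate}
Let $0<s<\tau$. There are $\alpha\in(0,1]$ and $C,c>0$, depending on $\sigma,L,s$, with the following property. Let $|S|\le d/C$, condition on the first $k-1$ layers, and let $0<t\le\min\{s,t_{k-1}(S)\}$. With probability at least $1-e^{-c\sqrt d}$,
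\begin{equation}\label{eq:good}
F_S^{(k)}F_S^{(k)\top}\succeq(1+\alpha)\,t\,\diag\big(F_S^{(k)}F_S^{(k)\top}\big).
\end{equation}
\end{corollary}

\begin{proof}
Choose $\alpha<1$ with $\psi(s)\ge(1+2\alpha)s$. By concavity, $\psi(t)\ge(1+2\alpha)t$ for $t\le s$. Apply Assumption~\ref{ass} and Lemma~\ref{lem:gate} with $\eta=\alpha$.
\end{proof}

\subsection{Proof of the Lower Bound at Every Depth}\label{app:main}

Let $p\ge1$ be an integer and $P=p+n/2$. For $u$ uniform on the unit sphere of $\R^n$ and $A\succ0$, define
\[
\Phi(A)=\E_u(u^\top Au)^{-P},\qquad \omega=(\E_uu_1^{2p})^{1/p}.
\]
We have
\[
\omega^p=\prod_{j=0}^{p-1}\frac{2j+1}{2j+n}\ge\prod_{j=0}^{p-1}\frac{j+1}{j+n}\ge\binom{p+n}{n}^{-1}\ge\big(e(1+p/n)\big)^{-n},
\]
so $\omega\to1$ as $p/n\to\infty$. Given $\eta\in(0,1)$, we take $p=\lfloor\eta d/9\rfloor$. If $d/n$ is large enough in terms of $\eta$, then
\begin{equation}\label{eq:param}
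P\le(1+\eta)p,\qquad 4P+2\le\eta d,\qquad\omega\ge1-\eta .
\end{equation}

\begin{lemma}\label{lem:phi}
Let $A\succ0$ have smallest eigenvalue $t$.

(i) For every invertible $U$, $\ \Phi(A)=|\det U|\,\E_u\big[(u^\top U^\top AUu)^{-P}\|Uu\|^{2p}\big]$.

(ii) If $A$ has unit diagonal, then $(\omega/t)^p\le\Phi(A)\le t^{-P}$.

(iii) For $b\ge0$, $\ \Phi(A+bI)\le(1+b/t)^{-\omega p}\,\Phi(A)$.
\end{lemma}

\begin{proof}
If $f>0$ is homogeneous of degree $-n$, then $\E_uf(u)$ is the volume of $\{f\ge1\}$ divided by that of the unit ball. Hence $\E_uf(u)=|\det U|\,\E_uf(Uu)$. Taking $f(x)=(x^\top Ax)^{-P}\|x\|^{2p}$ proves (i). The choice $U=A^{-1/2}$ gives
\begin{equation}\label{eq:dual}
\Phi(A)=(\det A)^{-1/2}\,\E_u(u^\top A^{-1}u)^p .
\end{equation}
The expectation is at least $(\omega/t)^p$, and $\det A\le1$ for unit diagonal. This proves the lower bound in (ii). The upper bound follows from the definition.

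For (iii), put $x=u^\top(A+bI)^{-1}u$. By Cauchy--Schwarz, $\partial_bx=-u^\top(A+bI)^{-2}u\le-x^2$. Therefore
\[
\partial_b\log\E_ux^p\le-p\,\frac{\E_ux^{p+1}}{\E_ux^p}\le-p\,(\E_ux^p)^{1/p}\le-\frac{p\,\omega}{t+b}.
\]
Integrate, and note that the determinant factor in \eqref{eq:dual} decreases with $b$.
\end{proof}

The next lemma has errors proportional to the gain. This is why the width can be independent of the skip strength.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:param} and $t=t_{k-1}(S)>0$. Suppose that $F=F_S^{(k)}$ has unit rows and $FF^\top\succeq\beta I$ with $\beta\ge0$. With $\theta=(\lambda^{(k)})^{-2}$,
\[
\E_O\Phi(G_k)\le\Xi^p\,\Phi(G_{k-1}),\qquad \Xi=\frac{(1+\theta)^{(1+\eta)^2}}{(1+\theta\beta/t)^{(1-\eta)^2}} .
\]
\end{lemma}

\begin{proof}
Let $Z=\tilde Y_S^{(k)}/|\lambda^{(k)}|$ and $\rho_i=\|Z_i\|^2$. The polynomial $\det ZZ^\top$ in $W_O$ is nonzero at $W_O=0$, so $G_k\succ0$ almost surely. Lemma~\ref{lem:phi}(i) with $U=\diag(\rho_i^{1/2})$ gives
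\[
\Phi(G_k)=\E_u\Big[\|Z^\top u\|^{-2P}\Big(\sum_iu_i^2\rho_i\Big)^p\prod_i\rho_i^{1/2}\Big].
\]
Fix $u$. The exponents $P,p,\frac12,\dots,\frac12$ sum to $2P$. By H\"older's inequality, we may therefore bound the expectation over $W_O$ by replacing each of $\|Z^\top u\|^{-2}$, $\sum u_i^2\rho_i$ and $\rho_i$ by its $L^{2P}$ norm. By Lemma~\ref{lem:mom}, the first norm is at most $(u^\top G_{k-1}u+(1-\eta)\theta\beta)^{-1}$. By the same lemma and Minkowski's inequality, the others are at most $1+(1+\eta)\theta$. Thus
\[
\E_O\Phi(G_k)\le\big(1+(1+\eta)\theta\big)^P\,\Phi\big(G_{k-1}+(1-\eta)\theta\beta I\big).
\]
Now use Lemma~\ref{lem:phi}(iii), \eqref{eq:param}, and the inequalities $1+(1+\eta)x\le(1+x)^{1+\eta}$ and $1+(1-\eta)x\ge(1+x)^{1-\eta}$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $t_0>0$. Let $s=\tau-\eps/2$, take $\alpha$ from Corollary~\ref{cor:gate}, and put $c_1=\alpha/(12L^2)$. For $0<\theta\le L^2$, write $\vartheta=(1+\alpha)\theta$. Then $\log\frac{1+\vartheta}{1+\theta}\ge\frac{\alpha\theta}{1+\vartheta}\ge4c_1\theta$. For a small enough constant $\eta$, it follows that
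\begin{equation}\label{eq:drift}
(1+\eta)^2\log(1+\theta)-(1-\eta)^2\log(1+\vartheta)\le4\eta\theta-4(1-\eta)^2c_1\theta\le-2c_1\theta .
\end{equation}
We also require $\eta\le\eps/2$ and $\frac{1-\eta}{1+\eta}s^{1+\eta}\ge\tau-\eps$. Choose $C$ so that \eqref{eq:param} holds, and define
\[
V_k=s^{1+\eta}\,\Phi(G_k)^{1/p}.
\]
By Lemma~\ref{lem:phi}(ii),
\begin{equation}\label{eq:V}
(1-\eta)s^{1+\eta}/t_k\le V_k\le(s/t_k)^{1+\eta}.
\end{equation}

Condition on the first $k-1$ layers, and write $V=V_{k-1}$ and $\theta=(\lambda^{(k)})^{-2}$. For $1\le q\le p$, Lemma~\ref{lem:step} and Jensen's inequality give $\E_OV_k^q\le(\Xi V)^q$.

By Corollary~\ref{cor:gate}, except with probability at most $\delta=e^{-c_2\sqrt d}$, we can take $\beta=(1+\alpha)\min\{s,t_{k-1}\}$. Then $\theta\beta/t_{k-1}\ge\vartheta\min\{V,1\}$ by \eqref{eq:V}, and \eqref{eq:drift} yields
\[
\Xi V\le e^{-2c_1\theta}\,\frac{(1+\vartheta)V}{1+\vartheta\min\{V,1\}} .
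\]
If $V\ge1$, the fraction equals $V$. If $V<1$, it is the harmonic mean of $V$ and $1$ with weights proportional to $1$ and $\vartheta$, so its $q$-th power is at most $(V^q+\vartheta)/(1+\vartheta)$. In both cases $(\Xi V)^q\le e^{-2c_1q\theta}(V^q+2\theta)$. On the exceptional event we take $\beta=0$, which gives $\Xi\le e^{4\theta}$. Together,
\[
\E[V_k^q\mid\text{first $k-1$ layers}]\le e^{-2c_1q\theta}\Big[\big(1+\delta(e^{6q\theta}-1)\big)V^q+2\theta\Big].
\]
Take $q=c_2\sqrt d/(12L^2)$. For large $d$ we have $2/c_1\le q\le p$ and $6\delta e^{6qL^2}\le c_1$. Then $\delta(e^{6q\theta}-1)\le c_1q\theta$ and $2\theta\le c_1q\theta$. Using $1+x\le e^x$ and $xe^{-x}\le1-e^{-x}$, we obtain
\[
\E V_k^q\le e^{-c_1q\theta}\,\E V_{k-1}^q+1-e^{-c_1q\theta}.
\]
By induction, $\E V_K^q\le(e^{-c_1T_K}V_0)^q+1$. Markov's inequality gives $V_K\le(1+\eta)\max\{1,e^{-c_1T_K}V_0\}$, except with probability $2(1+\eta)^{-q}\le e^{-c\sqrt d}$. By \eqref{eq:V}, this implies
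\[
t_K\ge\frac{1-\eta}{1+\eta}\min\big\{s^{1+\eta},\ t_0^{1+\eta}e^{c_1T_K}\big\},
\]
which proves the theorem by the choice of $\eta$.
\end{proof}

\subsection{Proof of Essentially Full Rank}\label{app:full}

Here $\sigma$ is analytic and $\chi>1$. It is not a polynomial, because a Lipschitz polynomial is affine and has $\chi\le1$.

Let $C_0\ge L^2$ be a valid constant $C$ in Theorem~\ref{thm:main} for accuracy $\tau/2$, and let $h=\lceil4C_0\rceil$. For large $d$, split $S$ into $h+1$ blocks of size at most $d/(2C_0)$, allowing empty blocks. Call a matrix with unit rows indexed by $S$ \emph{regular} if the Gram matrix of every union of two blocks is at least $\frac\tau2I$.

\begin{lemma}\label{lem:regular}
Under the hypotheses of Theorem~\ref{thm:full}, $\limsup_K\P(Y_S^{(K)}\text{ is not regular})\le e^{-c\sqrt d}$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_r$ be the input tokens in a union of two blocks, with Gram matrix $G$. The functions $f_i(w)=\sigma(\langle y_i,w\rangle)$ have Gram matrix $\sum_ja_j^2G^{\odot j}$ in Gaussian $L^2$. The entrywise powers $G^{\odot j}$ are positive semidefinite and tend to $I$, and infinitely many $a_j$ are nonzero. Hence the $f_i$ are linearly independent.

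Suppose that the rows of $O_S^{(1)}$ are spread, which fails with probability at most $e^{-c\sqrt d}$. Each row then has at least $m/L\ge r$ nonzero entries, so there are distinct $\ell_1,\dots,\ell_r$ with $O_{i\ell_i}\ne0$. The minor $\det[O_{i\ell_j}f_i(w_j)]$ is a nontrivial combination of the linearly independent functions $\prod_jf_{\pi(j)}(w_j)$, where $\pi$ runs over permutations. It is analytic, so it is almost surely nonzero. These $r$ rows of $F^{(1)}$ are therefore independent. The corresponding rows of $\tilde Y^{(1)}$ have a nondegenerate Gaussian law, and so are almost surely independent too.

Now condition on the first layer and apply Theorem~\ref{thm:main} to each union of two blocks. Since $T_K\to\infty$, Fatou's lemma finishes the proof.
\end{proof}

The next argument uses decoupling as in \citet{ctv}. Its use of blocks parallels the additivity of Kruskal rank under tensor products \citep{bcv}.

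\begin{lemma}\label{lem:ball}
There is a function $\phi$, depending only on $\sigma$ and $L$, with $\phi(r)\to0$ as $r\to0$, such that for every regular $X$, every unit vector $a$, and $w\sim\mathcal N(0,I_d)$,
\[
\P\Big(\Big|\sum_ia_i\sigma(\langle X_i,w\rangle)\Big|\le r\Big)\le\phi(r).
\]
\end{lemma}

\begin{proof}
Label the blocks $B_0,\dots,B_h$ so that $\|a_{B_0}\|^2\ge1/(h+1)$, and put $t=\tau/2$. For $1\le b\le h$, the pseudoinverse of $X_{B_0\cup B_b}$ provides a matrix $U_b$ with $X_{B_0}U_b=I$, $X_{B_b}U_b=0$ and $\|U_b\|^2\le1/t$. We may therefore write
\[
w=w_0+\sqrt{t/h}\,\sum_{b=1}^hU_bg_b,
\]
with independent $g_b\sim\mathcal N(0,I_{B_0})$ and $w_0\sim\mathcal N(0,I-\frac th\sum_bU_bU_b^\top)$. Denote the sum in the lemma by $\xi(w_0,g_1,\dots,g_h)$. Its terms from $B_b$ do not depend on $g_b$.

Take two independent copies $g_b^0,g_b^1$ of each $g_b$. Applying Cauchy--Schwarz once for each $b$ gives
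\[
\P(|\xi|\le r)^{2^h}\le\P\big(|\xi(w_0,g_1^{e_1},\dots,g_h^{e_h})|\le r\text{ for all }e\in\{0,1\}^h\big).
\]
The alternating sum over $e$ cancels every block except $B_0$. So the right side is at most
\begin{equation}\label{eq:diff}
\P\Big(\Big|\sum_{i\in B_0}a_i\Delta_i\Big|\le2^hr\Big),\qquad \Delta_i=\sum_e(-1)^{|e|}\sigma\Big(z_i+\sqrt{t/h}\sum_bg^{e_b}_{b,i}\Big),
\end{equation}
where $z_i=\langle X_i,w_0\rangle\sim\mathcal N(0,1-t)$. The law of $(z_i,\Delta_i)$ depends only on $\sigma$ and $h$. Given $w_0$, the $\Delta_i$ are independent. They are also symmetric, as one sees by swapping $g^0_{1,i}$ and $g^1_{1,i}$. For fixed $z_i$, the mixed derivative of $\Delta_i$ in $g^0_{1,i},\dots,g^0_{h,i}$ is a nonzero multiple of $\sigma^{(h)}(z_i+\sqrt{t/h}\sum_bg^0_{b,i})$. Thus $\Delta_i$ is a nonconstant analytic function, and its conditional law has no atoms.

It remains to show that \eqref{eq:diff} tends to zero uniformly. Fix $\zeta>0$, and choose $\nu\in(0,1)$ with $\P(|\Delta_i|\notin[\nu,1/\nu])\le\zeta$. We distinguish two cases, using a threshold $\gamma>0$.

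Suppose first that $|a_i|\le\gamma$ for all $i\in B_0$. Let $I=\{i\in B_0:|\Delta_i|\in[\nu,1/\nu]\}$. By Markov's inequality, $\|a_I\|^2\ge\frac12\|a_{B_0}\|^2$ except with probability $2\zeta$. Condition on $w_0$, on all $|\Delta_i|$, and on the signs outside $I$. Berry--Esseen bounds \eqref{eq:diff} by $2\zeta+C\sqrt{h+1}\,(2^hr+\gamma/\nu)/\nu$. We fix $\gamma$ so that this is at most $3\zeta$ for small $r$.

Otherwise $|a_i|>\gamma$ for some $i\in B_0$. Conditioning on $w_0$ and the other $\Delta_j$ bounds \eqref{eq:diff} by $\E\sup_x\P(|\Delta_i-x|\le2^hr/\gamma\mid z_i)$. This does not depend on $X$ or $a$, and it tends to zero with $r$ by dominated convergence.
\end{proof}

The branch normalization depends on the gate weights. We remove this dependence by random rounding, a device used for singular values by \citet{livshyts}.

\begin{lemma}\label{lem:onelayer}
For every $\Lambda>0$ there are $b\in(0,1)$ and $\eta\in(0,\frac12)$, depending on $\sigma,L,\Lambda$, with the following property. Let $X$ be regular, let $H$ be as in \eqref{eq:H}, and let $F$ be $H$ with normalized rows. For every unit vector $u$,
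\[
\P\Big(\|F^\top u\|^2\le b\ \text{ and }\ \max_i\big|\|H_i\|^{-1}-1\big|\le\eta\Big)\le e^{-\Lambda d}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and put $\pi_\ell=\sum_iv_i^2O_{i\ell}^2$. These $m$ numbers have mean one and, by Jensen's inequality, mean square at most $L$. By the Paley--Zygmund inequality, at least $m/(4L)$ of them are at least $\frac12$. We have $\|H^\top v\|^2=\frac1m\sum_{\pi_\ell>0}\pi_\ell\xi_\ell^2$, where the $\xi_\ell$ are independent sums of the form in Lemma~\ref{lem:ball}. If $\|H^\top v\|^2\le r^2/(16L)$, then at least $m/(8L)$ of the $|\xi_\ell|$ are at most $r$. For a small enough constant $r<1$, this gives
\begin{equation}\label{eq:small}
\P\big(\|H^\top v\|^2\le r^2/(16L)\big)\le2^m\phi(r)^{m/(8L)}\le e^{-(\Lambda+1)d}.
\end{equation}

Set $b=4\eta^2=r^2/(128L)$. On the event in the lemma, $F=\Gamma H$ with $\Gamma_{ii}\in[1-\eta,1+\eta]$ and $\|H_i\|\le2$. Round each $\Gamma_{ii}$ independently to an endpoint of this interval, preserving its mean, and call the result $\Gamma'$. The average of $\|H^\top\Gamma'u\|^2$ over the rounding is at most $\|F^\top u\|^2+4\eta^2\le2b$. Since $\|\Gamma'u\|\ge\frac12$, one of the $2^n$ deterministic unit vectors $v=\Gamma'u/\|\Gamma'u\|$ has $\|H^\top v\|^2\le8b=r^2/(16L)$. A union bound in \eqref{eq:small} finishes the proof.
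\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We choose constants in the following order. Let $B=4L^2$ and $\Lambda=(6/\eps)\log B$. Take $b,\eta$ from Lemma~\ref{lem:onelayer}. Choose an integer $J$ with $A:=B^J\ge36B/(\eps b)$, and set $\delta=A^{-8/\eps}$.

Renumber the last $J$ layers as $1,\dots,J$, and define $R_j,Z_j$ as in \eqref{eq:Z}, starting from $R_0=I$. Let $\mathcal E$ be the event that each of these layers has a regular input and satisfies, for all $i\in S$,
\[
O_i\text{ is spread},\qquad\big|\|H_i\|^{-1}-1\big|\le\eta,\qquad1\le\|\tilde Y_i\|^2/\lambda^2\le B .
\]
The last condition fails with probability at most $e^{-cd}$. This follows from Markov's inequality and Lemma~\ref{lem:mom}, with accuracy $\frac12$ and $r=d/4-1$, because the gain lies in $[L^{-2},L^2]$. With Assumption~\ref{ass} and Lemmas~\ref{lem:gate}(i) and~\ref{lem:regular}, we get $\limsup_K\P(\mathcal E^c)\le e^{-c\sqrt d}$.

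\emph{One direction.} Fix a unit vector $u$, and put $v_j=\|F_S^{(j)\top}R_{j-1}u\|^2/(\lambda^{(j)})^2$. The vector $R_{j-1}u$ is determined before layer $j$, and on $\mathcal E$ it has length at least one. Applying Lemma~\ref{lem:onelayer} conditionally in each layer gives
\[
\P\big(\mathcal E,\ \max_jv_j\le b/L^2\big)\le e^{-\Lambda dJ}=A^{-6d/\eps}.
\]
Let $r=(1-\eps/2)d/2$. For large $d$, Lemma~\ref{lem:mom} with accuracy $1-\eps/4$ gives
\[
\E_O\|Z_j^\top u\|^{-2r}\le\big(\|Z_{j-1}^\top u\|^2+\eps v_j/4\big)^{-r}.
\]
At the first $j$ with $v_j>b/L^2$, this is at most $(\eps b/B)^{-r}$. From then on $\|Z_j^\top u\|^{-2r}$ is a supermartingale. By Markov's inequality and the choice of $A$,
\begin{equation}\label{eq:dir}
\P\big(\mathcal E,\ \|Z_J^\top u\|^2\le36\delta\big)\le A^{-6d/\eps}+(A\delta)^r .
\end{equation}

\emph{All directions.} Suppose that $\mathcal E$ holds and $\|Z_J^\top v\|^2\le\delta$ for some unit vector $v$. The rows of $Z_J$ have squared length at most $A$. For $y$ uniform in the unit ball of $\R^n$, we thus have $\E\|Z_J^\top y\|^2\le A$. So at least half of the points $x=v+\sqrt{\delta/A}\,y$ satisfy $\|Z_J^\top x\|\le3\sqrt\delta$, and all of them satisfy $\frac12\le\|x\|\le\frac32$. Comparing volumes with the ball of radius $\frac32$, the unit vectors $u$ with $\|Z_J^\top u\|^2\le36\delta$ have normalized measure at least
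\[
\tfrac12\big(\tfrac23\sqrt{\delta/A}\big)^n\ge(\delta/A^2)^{n/2}.
\]
By Fubini's theorem and \eqref{eq:dir}, the probability that $\mathcal E$ holds and such a $v$ exists is at most
\[
(A^2/\delta)^{n/2}\big(A^{-6d/\eps}+(A\delta)^r\big)\le A^{-d/\eps}+A^{3d/2}\delta^{\eps d/4}\le2A^{-d/2}.
\]
Here we used $n\le d$ and $r-n/2\ge\eps d/4$. On the rest of $\mathcal E$ we have $Z_JZ_J^\top\succeq\delta I$ and $R_J^2\preceq AI$. Hence $t_K(S)\ge\delta/A$.
\end{proof}

\subsection{Proof of the Lower Bound for Arbitrary Gains}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use the method of mixtures \citep{pena}. Take $\alpha$ from Corollary~\ref{cor:gate} with $s=\tau-\eps$. Choose $\eta\le\eps/2$ with $(1+\alpha)(1-2\eta)(1-\eta)\ge1+\eta$, and take $p,P$ as in \eqref{eq:param}. Put $t=(1-2\eta)s_0$. Let $\mathcal E_k$ be the event that \eqref{eq:good} holds with this $t$ in layers $1,\dots,k$. It is determined before $W_O^{(k)}$ is drawn.

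For fixed $v\ne0$, set $Q_k(v)=(\|R_kv\|/\|Z_k^\top v\|)^{2P}$ and $x=\sum_i\theta_i^{(k)}(R_{k-1}v)_i^2$. On $\mathcal E_k$, the Cauchy--Schwarz and Minkowski inequalities and Lemma~\ref{lem:mom} give
\[
\E_OQ_k(v)\le\left(\frac{\|R_{k-1}v\|^2+(1+\eta)x}{\|Z_{k-1}^\top v\|^2+(1-\eta)(1+\alpha)tx}\right)^P\le\max\{Q_{k-1}(v),s_0^{-P}\}.
\]
Since $Q_0\le s_0^{-P}$, induction yields $\E[Q_k(v)\mathbf 1_{\mathcal E_k}]\le(k+1)s_0^{-P}$.

Let $J=\lceil K\log\Theta\rceil$. Draw $v_i=e^{-j_i}g_i$ independently, with $g_i$ standard Gaussian and $j_i$ uniform on $\{-J,\dots,J\}$. Let $\mathcal R$ be the event that $|\log(R_k)_{ii}|\le J$ for all $i$ and all $k\le K$. On $\mathcal R$, consider the choice $j_i=\lfloor\log(R_k)_{ii}\rfloor$. The coordinates of $R_kv$ then have standard deviations in $[1,e]$, so their joint density is at least $e^{-n}$ times the standard Gaussian density. Hence
\[
\E_vQ_k(v)\ge\big(e(2J+1)\big)^{-n}\Phi(G_k)\ge\big(e(2J+1)\big)^{-n}(\omega/t_k)^p .
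\]
By Markov's inequality and the hypothesis on $d$,
\[
\P(\mathcal E_k,\ \mathcal R,\ t_k<t)\le(K+1)\big(e(2J+1)\big)^ns_0^{-n/2}\Big(\frac{1-2\eta}{1-\eta}\Big)^p\le e^{-cd}.
\]

By Lemma~\ref{lem:mom}, each factor $\|\tilde Y_i^{(k)}\|^2/(\lambda^{(k)})^2$ lies in $[\frac12,2(1+\theta_i^{(k)})]$ except with probability $e^{-cd}$. So the probability that all gains are at most $\Theta$ and $\mathcal R$ fails is at most $nKe^{-cd}$. By Corollary~\ref{cor:gate}, the probability that \eqref{eq:good} fails in some layer $k\le K$ with $t_{k-1}\ge t$ is at most $Ke^{-c\sqrt d}$. Consider the first $k$ with $t_k<t$, and add the three bounds.
\end{proof}

\subsection{Proof of the Matching Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First, $\pi^\top Y^{(k)}\ne0$ almost surely, by induction on $k$. Indeed, this vector is analytic in $W_O^{(k)}$ on the connected open set of full measure where no row of $\tilde Y^{(k)}$ vanishes, and it equals $\pm\pi^\top Y^{(k-1)}$ at $W_O^{(k)}=0$. Up to a positive scalar, all rows of $O^{(k)}$ thus equal one standard Gaussian vector $\xi\in\R^m$.

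Put $s=\min\{\tau+\eps,1\}$ for the first claim and $s=0$ for the second. By Lemma~\ref{lem:psi}, there is $\alpha\in(0,\frac13)$ with $\psi(x)\le(1-3\alpha)\max\{x,s\}$ on $[0,2]$. Choose $q\ge1$ large and $\eta$ small so that $2^{1/q}(1-2\alpha)(1+\eta)\le(1-\alpha)(1-\eta)$. We use the elementary inequality
\begin{equation}\label{eq:angle}
\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|^2\le\frac{\|z-z'\|^2}{\|z\|\,\|z'\|}.
\end{equation}

Let $x_k=\frac12\|Y_i^{(k)}-Y_j^{(k)}\|^2$ and $b=\frac12\|F_i^{(k)}-F_j^{(k)}\|^2$. Condition on the first $k-1$ layers, and write $x=x_{k-1}$ and $H_i=m^{-1/2}\xi\odot\sigma(X_iW_G)$. The variable $\Delta=\frac12\|H_i-H_j\|^2$ is an average of $m$ i.i.d.\ terms with mean $\psi(x)$ and $L^{2q}$ norm at most $Cx$. Hence $\|\Delta\|_{2q}\le\psi(x)+Cx/\sqrt m$.

By \eqref{eq:angle}, $b\le\Delta/(\|H_i\|\|H_j\|)$ when both rows are nonzero, and $b\le2$ always. The law of $\|H_i\|$ does not depend on $X$, and $\|H_i\|\to1$ in probability as $m\to\infty$. So $\|b\|_q\le\psi(x)+o(1)$, uniformly in $x$.

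For the second claim we may assume $a<1$. For $m\ge2r/a$, the arithmetic--geometric mean inequality and Jensen's inequality give
\[
\E\|H_i\|^{-2r}\le\big(\E|\xi_1\sigma(g)|^{-2r/m}\big)^m\le\big(\E|\xi_1\sigma(g)|^{-a}\big)^{2r/a}<\infty .
\]
Thus $\|H_i\|^{-1}\to1$ in every $L^r$, and H\"older's inequality gives $\|b\|_q\le\psi(x)+o(1)x$. In both cases, $\|b\|_q\le(1-2\alpha)\max\{x,s\}$ for large $d$.

Let $\theta=(\lambda^{(k)})^{-2}$ and $\theta'=(1-\eta)\theta$. By \eqref{eq:angle}, H\"older's inequality and Lemma~\ref{lem:mom} with $r=2q$,
\[
(\E_Ox_k^q)^{1/q}\le\frac{x+(1+\eta)\theta b}{1+\theta'} .
\]
Now take unconditional norms $e_k=\|x_k\|_q$, and use $\|\max\{x_{k-1},s\}\|_q\le2^{1/q}\max\{e_{k-1},s\}$. Since $\theta\le L^2$,
\[
e_k\le\frac{1+(1-\alpha)\theta'}{1+\theta'}\max\{e_{k-1},s\}\le e^{-c\theta}\max\{e_{k-1},s\}.
\]
As $e_0\le2$, we conclude that $\E x_K\le e_K\le\max\{s,2e^{-cT_K}\}$.
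\end{proof}

\subsection{Proof of the Tightness of the Width}\label{app:log}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $a=(\eps n)^{-1/2}$, which is at most $\frac14$ for large $C$. A token with gain $0$ does not move. A token $y$ with gain $d$ moves to $y'=(y+g)/\|y+g\|$, where $g\sim\mathcal N(0,I_d)$.

Fix a unit vector $e$. Suppose that $\langle g,e\rangle\le-1-4a\sqrt d$ and that the component of $g$ orthogonal to $e$ has length at most $2\sqrt d$. Then $\langle y',e\rangle\le-4a/\sqrt{16a^2+9}\le-a$. These two events are independent, and both hold with probability at least $e^{-C'(1+a^2d)}\ge e^{-Cd/n}$, where $C'$ is an absolute constant.

Treat the tokens of $S$ in order, giving each $\lfloor K/n\rfloor$ layers. Let $\Sigma_{i-1}$ be the sum of the tokens already treated. Give token $i$ gain $d$ until $\langle y_i,\Sigma_{i-1}\rangle\le-a\|\Sigma_{i-1}\|$, and set every other gain to $0$. All tokens succeed, except with probability at most $ne^{-n/2}\le\frac12$.

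On success, $\|\Sigma_i\|^2\le\|\Sigma_{i-1}\|^2-2a\|\Sigma_{i-1}\|+1$. So the norm cannot increase while it exceeds $1/(2a)$, and $\|\Sigma_n\|\le1+1/(2a)\le1/a$. Testing with $u=\mathbf 1/\sqrt n$ gives $t_K(S)\le\|\Sigma_n\|^2/n\le\eps$.
\end{proof}

\end{document}
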